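# Exact Efficiency of Random-Directions Stochastic Approximation at a Given Operating Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random-directions stochastic approximation (RDSA) minimizes a loss from two noisy measurements per iteration. Its classical limit law is biased at the fastest rate and has been compared mainly with the laws of particular competitors. This paper gives an RDSA recursion with a centered normal limit. It then shows that no sequential algorithm is more accurate at the same operating cost, defined as the expected total excess loss at the measured points. The loss is defined on a compact convex subset of $R^p$ and has a unique interior minimizer with positive definite Hessian $H$. It need not be convex. The lower bounds are local minimax bounds for Gaussian noise of variance $\sigma^2$, with $p$ fixed and the number of measurements $n$ tending to infinity. Cost times mean-square error is asymptotically at least $\sigma^2(\operatorname{tr}H^{-1/2})^2/2$. Without knowing $H$, the recursion attains this constant at every error rate $n^{-\beta/2}$ with $1/2<\beta\le2/3$ for $C^3$ losses, and with $1/2<\beta<1-1/m$ for $C^m$ losses. For $C^2$ losses, with $n$ and $\sigma$ known, the local minimax cost is $(1+o(1))\sigma p\sqrt n$, and the trade-off with accuracy at this order is determined exactly. If $n$ is unknown, the recursion achieves cost $(\sqrt2+o(1))\sigma p\sqrt n$, and the factor $\sqrt2$ is optimal in the limit of large $p$.**

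***Index Terms*—Asymptotic efficiency, asymptotic normality, cumulative regret, gradient approximation, Kiefer–Wolfowitz algorithm, stochastic approximation.**

## I. Introduction

Many systems can be tuned only by running them. A controller is adjusted on the plant, or a price is tried on the market, and each run returns a noisy value of the loss but no gradient. Such a measurement has two prices. It uses up a run, and the system performs badly during that run if the setting is far from the best one. Large perturbations give accurate gradient approximations, but they raise the second price.

Let $L$ be the loss, $g$ its gradient, $\theta^*\in R^p$ its minimizer, and $H$ its Hessian at $\theta^*$. An algorithm chooses points $x_1,x_2,\ldots$ in turn and observes

$$y_t=L(x_t)+\epsilon_t, \tag{1.1}$$

where the noise has mean zero and variance $\sigma^2$. RDSA draws a direction $d_k$ with $Ed_kd_k^T=I$, obtains measurements $y_k^{\pm}$ at $\theta_k\pm c_kd_k$, and sets

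$$\theta_{k+1}=\theta_k-a_k\,d_k\,\frac{y_k^+-y_k^-}{2c_k}. \tag{1.2}$$

Independent signs in $d_k$ give the usual form of simultaneous-perturbation stochastic approximation (SPSA) [19]. A random coordinate direction gives a version of the finite-difference algorithm (FDSA) of [11].

Chin [4, Prop. 1] found the limit law of (1.2) for a general class of directions, assuming three derivatives and stability of the iterates. Take $a_k=a/k$, $c_k=c/k^\gamma$, $\gamma\ge1/6$, and $\beta=1-2\gamma>0$. Then $k^{\beta/2}(\theta_k-\theta^*)$ is asymptotically normal. Along an eigenvector of $H$ with eigenvalue $\lambda>\beta/(2a)$, the limiting variance is

$$\frac{a^2\sigma^2}{2c^2(2a\lambda-\beta)}. \tag{1.3}$$

At the fastest rate, $\gamma=1/6$, the limit generally has a nonzero mean. Chin used this law to compare the mean-square errors (m.s.e.) of FDSA, RDSA, and SPSA.

Other work improves the rate or changes the directions. Higher-order differences [8] and random kernels [14] remove bias terms and attain the optimal exponents [3], [14]. Dippon [7] obtained limit laws for a broad class of such two-measurement schemes, and [15] treats further direction laws. For smooth strongly convex losses, the minimax dependence on $n$ and $p$ is now known up to constant factors [1], [22], [23]. These results do not identify a best limit law. Once the bias is removed, the variance can be made as small as desired by increasing $c$, so a comparison of limit laws has to charge for the perturbations.

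The natural charge is the loss that they cause. For an algorithm with $n$ measurements and output $\hat\theta_n$, define the *operating cost* (cumulative regret) and the weighted m.s.e. by

$$\mathcal C_n=E\sum_{t=1}^n[L(x_t)-L(\theta^*)],\qquad \mathcal E_n=E\|\hat\theta_n-\theta^*\|_W^2 . \tag{1.4}$$

Here $W$ is a fixed positive definite matrix and $\|x\|_W^2=x^TWx$. Throughout, $\Gamma=H^{-1/2}WH^{-1/2}$.

Lai and Robbins [12] found sharp constants for cost and accuracy in the Robbins–Monro problem. For smooth strongly convex losses observed through (1.1), the minimax cost has order $\sqrt n$ [6], and more precisely $p\sqrt n$ [2], [17], with unmatched constants. An order-of-magnitude trade-off between regret and estimation error for finitely many arms is in [18]. The advantage of exploring early was shown for an idealized scalar model in [21]. I know of no earlier exact constants for (1.4) in the Kiefer–Wolfowitz problem.

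This paper proves the following for losses with a unique, interior, nondegenerate minimizer on a compact convex region. The lower bounds are local minimax bounds for Gaussian noise.

1. A modification of (1.2) has a centered normal limit. With the same $c_k$ and isotropic directions, its variance is at most (1.3) for every $a$. The second moments converge, and no stability or convexity condition is needed.
2. Every algorithm satisfies $\mathcal C_n\mathcal E_n\ge(\sigma^2/2-o(1))(\operatorname{tr}\Gamma^{1/2})^2$. The modified recursion attains equality for every admissible $\gamma<1/4$. This includes $\gamma=1/6$ for $C^3$ losses, the main case of [4].
3. With $n$ and $\sigma$ known, the least attainable cost is $(1+o(1))\sigma p\sqrt n$, whatever $H$ may be. Not knowing $n$ multiplies it by at most $\sqrt2$, and this factor is sharp as $p\to\infty$.

Several ingredients are borrowed. The extrapolation weights follow [8], [14], and their randomized use follows [7]. Estimated Newton gains are standard [20], and perturbations shaped by an estimated Hessian appear in [22]. The pilot stage uses the median of means [13]. Gaussian priors were used for regret lower bounds in [16], and the spread of the design was used as a measure of information in [10]. The sharp constants come from two further steps: step lengths that remove the bias with no asymptotic loss of efficiency, and an exact split of the cost into the spread of the design and the error of its center.

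Section II gives the algorithm and its limit law. Section III proves the lower bounds and the efficiency results. Section IV evaluates the constants in an example, and Section V concludes.

## II. Convergence Conditions and Distribution of the Estimation Errors

### A. Conditions and Algorithm

Measurements and estimates lie in a compact convex set $\Theta\subset R^p$ with nonempty interior. Fix an integer $m\ge2$. Call $L\in C^m(\Theta)$ *regular* if it has a unique minimizer, this minimizer is interior, and $H$ is positive definite. The regular losses form an open subset $\mathcal S$ of the Banach space $C^m(\Theta)$. Both $\theta^*$ and $H$ are continuous functions on $\mathcal S$.

**C1:** $L$ belongs to a compact set $\mathcal L\subset\mathcal S$. A single regular loss is an example. The algorithm does not use $\mathcal L$.

**C2:** Given the past and $x_t$, the noise $\epsilon_t$ has mean zero and variance $\sigma^2>0$. The conditional expectation of $\epsilon_t^2 1\{|\epsilon_t|>r\}$ tends to zero as $r\to\infty$, uniformly in $t$, the past, and $L$. Independent identically distributed (i.i.d.) noise with finite variance qualifies.

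**C3:** The random vectors $u_k$ are i.i.d. and bounded, with $Eu_ku_k^T=I$. The map $B(\cdot)$ is continuous from positive definite matrices to positive definite matrices.

**C4:** $c_k=c/k^\gamma$ and $\beta=1-2\gamma$, where $c>0$ and $1/(2m)<\gamma<1/2$. If $m\le3$, the value $\gamma=1/(2m)$ is also allowed.

The algorithm has three parts.

*Step lengths.* Let $s=\lfloor(m-1)/2\rfloor$ and $\Lambda_k=2+\log k$. At iteration $k$ put $r_0=1$ and $r_i=i\Lambda_k$ for $1\le i\le s$, and let

$$\ell_i=\prod_{j\ne i}\frac{r_j^2}{r_j^2-r_i^2},\qquad Z=\sum_{i=0}^s\frac{|\ell_i|}{r_i^2}.$$

Draw an index $i$ with probability $|\ell_i|/(Zr_i^2)$, and set $R_k=r_i$ and $\kappa_k=Zr_i\operatorname{sign}\ell_i$. Lagrange interpolation at zero, with nodes $r_i^2$, gives

$$E\kappa_kR_k=1,\qquad E\kappa_kR_k^{2j+1}=\sum_i\ell_ir_i^{2j}=0\quad(1\le j\le s). \tag{2.1}$$

We have $\ell_0=1+O(\Lambda_k^{-2})$ and $\ell_i=O(\Lambda_k^{-2})$ for $i\ge1$. Hence

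$$E\kappa_k^2=Z\sum_i|\ell_i|\to1,\qquad ER_k^2=Z^{-1}\sum_i|\ell_i|\to1. \tag{2.2}$$

For $m=2$, simply $R_k=\kappa_k=1$. For $m=3$, almost every step has the usual length, and a rare long step with negative weight cancels the bias.

*Pilots.* Before iteration $k$, whenever $k$ is a power of two, put $h=1/(1+\log k)$ and $N=\lceil k^{1/8}\rceil$. At each point of the grid $h\mathbb Z^p\cap\Theta$, take $N$ groups of $N$ measurements. Let $\tilde L$ be the median of the group means, and let $\tilde\theta$ minimize $\tilde L$ over the grid. With $\mathbf e_i$ the coordinate vectors, set

$$\tilde H_{ij}=\frac1{4h^2}\sum_{\varsigma,\varsigma'=\pm1}\varsigma\varsigma'\,\tilde L(\tilde\theta+\varsigma h\mathbf e_i+\varsigma'h\mathbf e_j).$$

If a needed grid point is missing or $\tilde H$ is not positive definite, use $\tilde H=I$. If the grid is empty, use any $\tilde\theta\in\Theta$. For general $k$, the symbols $h_k,\tilde\theta_k,\tilde H_k$ refer to the latest pilot. Let $B_k=B(\tilde H_k)$, and let $\Pi_k$ be Euclidean projection onto $\{\theta\in\Theta:\|\theta-\tilde\theta_k\|\le\sqrt{h_k}\}$.

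*Iterations.* Start at $\theta_1=\tilde\theta_1$. Draw $(R_k,\kappa_k)$ and $u_k$ independently of each other and of the past, and put $d_k=B_k^{1/2}u_k$. Obtain $y_k^\pm$ at $x_k^\pm=\theta_k\pm c_kR_kd_k$, projecting these points onto $\Theta$ if necessary. Then set

$$\hat g_k=\kappa_kB_k^{-1}d_k\frac{y_k^+-y_k^-}{2c_k},\qquad \theta_{k+1}=\Pi_{k+1}\Big(\theta_k-\frac\beta k\tilde H_k^{-1}\hat g_k\Big). \tag{2.3}$$

The output $\hat\theta_n$ is the latest iterate available after $n$ measurements. Pilot measurements are counted both in $n$ and in $\mathcal C_n$.

### B. Asymptotic Normality of $\theta_k$

*Proposition 1:* Assume C1–C4 and write $B=B(H)$. Then

$$k^{\beta/2}(\theta_k-\theta^*)\xrightarrow{\rm dist}N(0,\Sigma),\qquad \Sigma=\frac{\beta\sigma^2}{2c^2}H^{-1}B^{-1}H^{-1}, \tag{2.4}$$

and the second moments converge. With $Y_n=(2c^2/\beta)(n/2)^\beta H^{1/2}BH^{1/2}$,

$$\mathcal E_n\sim\sigma^2\operatorname{tr}\Gamma Y_n^{-1},\qquad \mathcal C_n\sim\frac12\operatorname{tr}Y_n+\frac{n\sigma^2}{2(1-\beta)}\operatorname{tr}Y_n^{-1}. \tag{2.5}$$

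All these limits are uniform over $L\in\mathcal L$.

*Proof:* Take $k$ large. All $O$ and $o$ bounds below are nonrandom and uniform over $\mathcal L$. By C1, the derivatives of $L$ up to order $m$ are uniformly bounded and have a common modulus of continuity $\omega$. Also, $\theta^*$ stays away from the boundary, $H^{-1}$ is bounded, and $L(x)-L(\theta^*)\ge\mu\|x-\theta^*\|^2$ on $\Theta$ for a fixed $\mu>0$. Put $e_k=\theta_k-\theta^*$. Let $\mathcal F_k$ contain everything that precedes the draws of iteration $k$.

*1) The pilots.* Let $G_k\in\mathcal F_k$ be the event that the latest pilot has $|\tilde L-L|\le h_k^3$ at all grid points. By Chebyshev's inequality, a group mean misses this tolerance with conditional probability at most $\sigma^2h_k^{-6}/N\le1/4$. By the Azuma–Hoeffding inequality, a median misses it with probability at most $e^{-N/8}$. There are $O(\log^pk)$ grid points, so $P(G_k^c)$ decreases faster than any power of $k$. The pilots up to iteration $k$ use $O(k^{1/3})$ measurements.

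The grid point nearest to $\theta^*$ has excess loss $O(h_k^2)$. On $G_k$, quadratic growth therefore gives $\|\tilde\theta_k-\theta^*\|=O(h_k)$. Each second difference of $L$ is an average of the corresponding second derivative near $\tilde\theta_k$, and the measurement errors add $O(h_k)$. Thus, on $G_k$,

$$\tilde H_k=H+o(1),\qquad B_k=B+o(1),\qquad \|e_k\|=O(\sqrt{h_k}).$$

Since $c_kR_k=o(1)$, the points $x_k^\pm$ need no projection on this event.

*2) The gradient approximation.* Work on $G_k$, and expand $t\mapsto L(\theta_k+td_k)$ to order $m$. The even powers cancel in the difference. The odd powers above the first vanish in expectation by (2.1). Since $E(d_kd_k^T\mid\mathcal F_k)=B_k$, for a constant $C$ we obtain

$$\|E(\hat g_k\mid\mathcal F_k)-g(\theta_k)\|\le Cc_k^{m-1}\,\omega(Cc_k\Lambda_k)\sum_i|\ell_i|r_i^{m-1}.$$

The sum is $O(1)$ if $m\le3$ and $O(\Lambda_k^{m-3})$ otherwise. Moreover, $k^{\beta/2}c_k^{m-1}=c^{m-1}k^{1/2-m\gamma}$. By C4, the bias is $o(k^{-\beta/2})$. Also $\tilde H_k^{-1}g(\theta_k)=e_k+o(1)\|e_k\|$. We can therefore write

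$$\tilde H_k^{-1}\hat g_k=e_k+b_k+\zeta_k+\zeta_k',\qquad \zeta_k=\kappa_k\tilde H_k^{-1}B_k^{-1}d_k\frac{\epsilon_k^+-\epsilon_k^-}{2c_k}.$$

Here $b_k$ is $\mathcal F_k$-measurable, and $\zeta_k'$ is the conditionally centered contribution of $L(x_k^+)-L(x_k^-)$. Using (2.2) and the Lipschitz continuity of $L$,

$$\|b_k\|\le o(1)\big(\|e_k\|+k^{-\beta/2}\big),\quad \|\zeta_k'\|=O(\Lambda_k^2),\quad E(\zeta_k\zeta_k^T\mid\mathcal F_k)=k^{1-\beta}\big(\Sigma/\beta+o(1)\big). \tag{2.6}$$

Off $G_k$, put $b_k=\zeta_k=\zeta_k'=0$. Then $\zeta_k$ and $\zeta_k'$ are conditionally uncorrelated martingale differences.

*3) Second moments.* Define

$$e_k'=\Big(1-\frac\beta k\Big)e_k-\frac\beta k(b_k+\zeta_k+\zeta_k'),\qquad \pi_k=e_{k+1}-e_k'. \tag{2.7}$$

On $G_k\cap G_{k+1}$, the vector $\pi_k$ is the displacement caused by projection onto a ball of radius $\sqrt{h_{k+1}}$. The center of this ball is within half a radius of $\theta^*$. If $\pi_k\ne0$, the outward unit normal $-\pi_k/\|\pi_k\|$ therefore has inner product at least $\sqrt{h_{k+1}}/2$ with $e_{k+1}$. Hence

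$$\|e_{k+1}\|^2+\sqrt{h_{k+1}}\,\|\pi_k\|\le\|e_k'\|^2.$$

The complement of $G_k\cap G_{k+1}$ contributes $O(k^{-3})$ to the expectation of the left side. This follows from the Cauchy–Schwarz inequality, because $e_{k+1}$ and $E\|e_k'\|^2$ are bounded. With $D_k=E\|e_k\|^2$, (2.6) gives

$$D_{k+1}+\sqrt{h_{k+1}}\,E\|\pi_k\|\le\Big(1-\frac{2\beta-o(1)}k\Big)D_k+\frac{\beta\operatorname{tr}\Sigma+o(1)}{k^{1+\beta}}. \tag{2.8}$$

Drop the term in $\pi_k$ and iterate, as in Chung's lemma [5]. The result is

$$k^\beta D_k\le\operatorname{tr}\Sigma+o(1). \tag{2.9}$$

Summing (2.8) from $k$ to $2k$ now gives

$$\sum_{j=k}^{2k}E\|\pi_j\|=O\big(k^{-\beta}\sqrt{\log k}\big). \tag{2.10}$$

*4) The limit law.* Let $k_0=\lceil\sqrt k\rceil$ and $w_{jk}=\prod_{i=j+1}^{k-1}(1-\beta/i)$. For $k_0-1\le j<k$ we have $w_{jk}=(1+o(1))(j/k)^\beta$. By (2.7),

$$e_k=w_{k_0-1,k}\,e_{k_0}+\sum_{j=k_0}^{k-1}w_{jk}\Big[\pi_j-\frac\beta j(b_j+\zeta_j+\zeta_j')\Big].$$

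The initial term is $O(k^{-3\beta/4})$ in $L^1$, by (2.9). The terms in $\pi_j$ total $O(k^{-\beta}\log^{3/2}k)$ in $L^1$, by (2.10) on dyadic blocks. The terms in $b_j$ total $o(k^{-\beta/2})$ in $L^1$, by (2.6) and (2.9). The terms in $\zeta_j'$ total $o(k^{-\beta/2})$ in $L^2$, since they are orthogonal and $\Lambda_j^4=o(j^{1-\beta})$.

It remains to treat the martingale $-\beta k^{\beta/2}\sum_jw_{jk}\zeta_j/j$. With probability tending to one, all the events $G_j$ with $k_0\le j<k$ occur. The sum of the conditional covariances is then

$$\beta k^{-\beta}\sum_{j=k_0}^{k-1}j^{\beta-1}(\Sigma+o(1))=\Sigma+o(1).$$

Each summand has norm at most $O(\Lambda_kk^{-\beta/2})|\epsilon_j^+-\epsilon_j^-|$. Together with C2 and $E\kappa_j^2=O(1)$, this gives the conditional Lindeberg condition. The martingale central limit theorem [9, Cor. 3.1] proves (2.4).

Convergence in law and (2.9) imply that $k^\beta\|e_k\|^2$ is uniformly integrable. All second moments therefore converge. The same argument applies along any convergent sequence of losses in $\mathcal L$, so compactness gives uniformity.

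*5) The cost.* On $G_k$, both measured points are within $o(1)$ of $\theta^*$. Thus

$$L(x_k^+)+L(x_k^-)-2L(\theta^*)=(1+o(1))\big(\|e_k\|_H^2+c_k^2R_k^2\|d_k\|_H^2\big).$$

By (2.2) and part 4), the expected cost of iteration $k$ is

$$(1+o(1))\big(k^{-\beta}\operatorname{tr}H\Sigma+c^2k^{\beta-1}\operatorname{tr}HB\big).$$

After $n$ measurements, $n/2+O(n^{1/3})$ iterations are complete. The pilots cost $O(n^{1/3})$, which is negligible beside $n^\beta+n^{1-\beta}$. Summation gives the second formula in (2.5). The first follows from the convergence of the second moments. □

For $B=I$, the variance in (2.4) along an eigenvector of $H$ is $\beta\sigma^2/(2c^2\lambda^2)$. This is at most (1.3), because $(a\lambda-\beta)^2\ge0$. At $m=3$ and $\gamma=1/6$, the mean in [4] is thus removed with no increase in variance and no increase in the mean-square size of the perturbations.

A fixed kernel cannot do this. If $E\kappa R=1$ and $E\kappa R^3=0$, the Cauchy–Schwarz inequality gives $E\kappa^2\,ER^2>1$. For the third-order Legendre kernel of [14], this product is $25/4$.

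The range of rates is also essentially complete. The lower bounds of [3], [14], applied to Hölder classes of order slightly above $m$, rule out $\beta>1-1/m$ under C1 alone.

## III. Relative Accuracy and Efficiency Among All Algorithms

In this section the noises are i.i.d. $N(0,\sigma^2)$. An *algorithm* is any rule that chooses each $x_t\in\Theta$, and finally $\hat\theta_n\in\Theta$, from the earlier data and independent randomization. Unless stated otherwise, it may depend on $n$.

Fix a regular loss $L$, and let $H$ and $\Gamma$ refer to it. Let $\mathcal N_\delta(L)$ be the closure in $C^m(\Theta)$ of

$$\{L+f:\|f\|_{C^{m+1}}\le\delta\}.$$

This set is compact. We always take $\delta>0$ small enough that it lies in $\mathcal S$. Write $\bar{\mathcal C}_n$ and $\bar{\mathcal E}_n$ for the suprema of (1.4) over $\mathcal N_\delta(L)$.

### A. Relative Accuracy

*Proposition 2:* Fix $L$, $\delta$, $W$, and $\eta\in(0,1)$. For all sufficiently large $n$, every algorithm has an associated positive definite matrix $Y$ such that

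$$\bar{\mathcal E}_n\ge(1-\eta)\,\sigma^2\operatorname{tr}\Gamma Y^{-1},\qquad \bar{\mathcal C}_n\ge\frac{1-\eta}2\operatorname{tr}\big(Y+n\sigma^2Y^{-1}\big). \tag{3.1}$$

*Proof:* It suffices to take $\eta<1/4$ and prove (3.1) with $1-4\eta$ in place of $1-\eta$. Translate coordinates so that $\theta^*=0$.

*1) A family of losses.* Choose $\rho>0$ so that the ball $\|x\|\le2\rho$ is interior to $\Theta$ and $\nabla^2L\succeq(1-\eta)H$ on it. Let $\chi$ be smooth with values in $[0,1]$, equal to one for $\|x\|\le\rho$ and to zero for $\|x\|\ge2\rho$. Define

$$\psi(x)=\chi(x)x,\qquad L_{v,w}(x)=L(x)+w+v^T\psi(x).$$

If $\delta_0$ is small and $\|v\|,|w|\le\delta_0$, then $L_{v,w}\in\mathcal N_\delta(L)$. Its minimizer $\theta_v$ satisfies $\|\theta_v\|<\rho$ and $g(\theta_v)=-v$. After reducing $\delta_0$ if necessary,

$$L_{v,w}(x)-L_{v,w}(\theta_v)\ge\frac{1-2\eta}2\|\psi(x)-\theta_v\|_H^2\qquad(x\in\Theta). \tag{3.2}$$

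For $\|x\|\le\rho$, this follows from Taylor's formula. On the compact set $\{x\in\Theta:\|x\|\ge\rho\}$, the inequality is strict at $v=0$, so it persists for small $v$.

The map $v\mapsto\theta_v$ is continuously differentiable, with derivative $-H^{-1}$ at zero. Hence $r(v)=\theta_v+H^{-1}v$ has an arbitrarily small Lipschitz constant on $\|v\|\le\delta_0$ when $\delta_0$ is small. Let $P$ be projection onto that ball, and put $f(v)=-H^{-1}v+r(Pv)$. Then $f(v)=\theta_v$ on the ball. For all $v,v'\in R^p$,

$$\|f(v)-f(v')\|_A^2\ge(1-\eta)\|H^{-1}(v-v')\|_A^2,\qquad A\in\{W,H\}. \tag{3.3}$$

*2) The posterior.* Give $(v,w)$ the prior $N(0,(\log n)^{-2}I)$, and run the algorithm on $L_{v,w}$. In the rest of the proof, $E$ includes this prior. Put

$$z_i=\psi(x_i),\qquad \bar z_t=\frac1t\sum_{i\le t}z_i,\qquad V_t=\sum_{i\le t}(z_i-\bar z_t)(z_i-\bar z_t)^T.$$

The data follow the linear model $y_i-L(x_i)=w+v^Tz_i+\epsilon_i$. The rule that selects $x_i$ does not involve $(v,w)$, so it cancels from the posterior. After $t\le n$ measurements the posterior is therefore Gaussian. Eliminating $w$ by a Schur complement shows that the precision matrix of $v$ is

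$$\sigma^{-2}V_t+(\log n)^2I+\frac{t\sigma^{-2}(\log n)^2}{t\sigma^{-2}+(\log n)^2}\,\bar z_t\bar z_t^T\ \preceq\ \sigma^{-2}(V_t+\nu I),$$

where $\nu=\sigma^2(1+4\rho^2)(\log n)^2$.

Let $T$ be any statistic available at time $t$, and let $v,v'$ be independent draws from the posterior. The conditional mean of $\|T-f(v)\|_A^2$ is at least half the conditional mean of $\|f(v)-f(v')\|_A^2$. By (3.3),

$$E\|T-f(v)\|_A^2\ge(1-\eta)\sigma^2E\operatorname{tr}\big[H^{-1}AH^{-1}(V_t+\nu I)^{-1}\big]. \tag{3.4}$$

*3) Error and cost.* The prior probability that $\|v\|>\delta_0$ or $|w|>\delta_0$ decreases faster than any power of $n$. The vectors $\hat\theta_n$ and $z_i$ are bounded, and $f$ grows at most linearly. Using (3.2) for the second inequality, we get

$$\bar{\mathcal E}_n\ge E\|\hat\theta_n-f(v)\|_W^2-O(n^{-3}),$$

$$\bar{\mathcal C}_t\ge\frac{1-2\eta}2E\sum_{i\le t}\|z_i-f(v)\|_H^2-O(n^{-2})\qquad(t\le n). \tag{3.5}$$

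Here $\bar{\mathcal C}_t$ refers to the first $t$ measurements. The remainders do not depend on the algorithm.

Now split the cost into the spread of the design and the error of its center:

$$\sum_{i\le n}\|z_i-f(v)\|_H^2=\operatorname{tr}HV_n+n\|\bar z_n-f(v)\|_H^2. \tag{3.6}$$

The center $\bar z_n$ is itself a statistic, so (3.4) applies to it. Set $Y=H^{1/2}(EV_n+\nu I)H^{1/2}$. Apply (3.4) with $(T,A)=(\hat\theta_n,W)$ and with $(T,A)=(\bar z_n,H)$. Jensen's inequality for the matrix inverse gives

$$\bar{\mathcal E}_n\ge(1-\eta)\sigma^2\operatorname{tr}\Gamma Y^{-1}-O(n^{-3}),$$

$$\bar{\mathcal C}_n\ge\frac{1-3\eta}2\operatorname{tr}(Y+n\sigma^2Y^{-1})-O(\log^2n).$$

Finally, $\|Y\|=O(n)$ and $\operatorname{tr}(Y+n\sigma^2Y^{-1})\ge2\sigma p\sqrt n$. Both remainders can therefore be absorbed into the constant factors. □

The proof uses only the $p+1$ unknown parameters $(v,w)$. The bounds thus hold even for an algorithm that is told everything else about the loss.

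### B. Relative Efficiency

Define

$$J(L)=\frac{\sigma^2}2\big(\operatorname{tr}\Gamma^{1/2}\big)^2 .$$

For the ordinary m.s.e., $W=I$ and $J=\sigma^2(\operatorname{tr}H^{-1/2})^2/2$. For $W=H/2$, which measures the final excess loss to second order, $J=\sigma^2p^2/4$.

*Corollary 1:*

(a) For every sequence of algorithms and every $\delta$, $\liminf_n\bar{\mathcal C}_n\bar{\mathcal E}_n\ge J(L)$.

(b) Assume C1–C4 with $\gamma<1/4$, and use (2.3) with

$$B(H)=\frac{H^{-1/2}\Gamma^{1/2}H^{-1/2}}{\operatorname{tr}\Gamma^{1/2}}.$$

Then $\mathcal C_n\sim(c^2/\beta)(n/2)^\beta$ and $\mathcal C_n\mathcal E_n\to J$, uniformly over $\mathcal L$. In particular, the bound in (a) is attained as $\delta\to0$.

(c) Fix a sequence of algorithms and a number $\beta$. For every regular $L$ outside a meagre subset of $\mathcal S$,

$$\Big(\limsup_nn^{-\beta}\mathcal C_n\Big)\Big(\limsup_nn^\beta\mathcal E_n\Big)\ge J(L)$$

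whenever both factors are finite.

*Proof:* The Cauchy–Schwarz inequality gives $\operatorname{tr}Y\,\operatorname{tr}\Gamma Y^{-1}\ge(\operatorname{tr}\Gamma^{1/2})^2$, with equality when $Y$ is a multiple of $\Gamma^{1/2}$. Part (a) follows from (3.1).

In (b), $Y_n$ is such a multiple and $\operatorname{tr}HB=1$. The second cost term in (2.5) is negligible, because $\beta>1/2$. The last assertion of (b) follows from the continuity of $J$.

For (c), fix $n$. The Kullback–Leibler divergence between the laws of the data under $L$ and $L'$ is at most $n\|L-L'\|_\infty^2/(2\sigma^2)$. Hence $\mathcal C_n$ and $\mathcal E_n$ are continuous on $\mathcal S$. For rational $K,K'>0$ and integer $N$, the set

$$F=\{L:\ \mathcal C_n\le Kn^\beta\text{ and }\mathcal E_n\le K'n^{-\beta}\text{ for all }n\ge N\}$$

is therefore closed in $\mathcal S$. The union of the boundaries of these countably many sets is meagre. Take $L$ outside this union, and let $K,K'$ exceed the two upper limits. Then $L$ is interior to one of the corresponding sets $F$, which thus contains some $\mathcal N_\delta(L)$. Part (a) gives $KK'\ge J(L)$. □

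Part (c) excludes a smaller constant even in a pointwise theorem for all regular $C^m$ losses. The algorithm in (b) needs neither $H$ nor $\sigma$, and its leading cost can be set in advance through $c$. For $W=I$, its directions have second-moment matrix proportional to an estimate of $H^{-3/2}$.

When the cost is of order $\sqrt n$, both terms of the cost bound in (3.1) matter. For $K>\sigma p$, define

$$\Phi(K)=\min\Big\{\sigma^2\operatorname{tr}\Gamma Y^{-1}:\ Y\succ0,\ \tfrac12\operatorname{tr}(Y+\sigma^2Y^{-1})\le K\Big\}.$$

This is a convex program with a compact feasible set. Thus $\Phi$ is convex, and hence continuous, for $K>\sigma p$.

*Corollary 2:* Let $m\ge2$, and allow algorithms to know $n$ and $\sigma$.

(a) If a compact set $\mathcal L\subset\mathcal S$ contains some $\mathcal N_\delta(L)$, then

$$\inf_{\text{algorithms}}\ \sup_{\mathcal L}\ \mathcal C_n=(1+o(1))\,\sigma p\sqrt n. \tag{3.7}$$

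(b) Let $K>\sigma p$, and let $M_n(\delta)$ be the infimum of $\bar{\mathcal E}_n$ over algorithms with $\bar{\mathcal C}_n\le K\sqrt n$. The lower and upper limits of $\sqrt n\,M_n(\delta)$ as $n\to\infty$ both tend to $\Phi(K)$ as $\delta\to0$. For $W=H/2$,

$$\Phi(K)=\tfrac12\Big(K-\sqrt{K^2-\sigma^2p^2}\Big). \tag{3.8}$$

*Proof:* The lower bound in (a) follows from (3.1) and $\operatorname{tr}(Y+n\sigma^2Y^{-1})\ge2\sigma p\sqrt n$. For (b), rescale $Y$ in (3.1) by $\sqrt n$. This gives

$$\liminf_n\sqrt n\,M_n(\delta)\ge(1-\eta)\,\Phi\big(K/(1-\eta)\big),$$

and we let $\eta\to0$.

For the upper bounds, fix $Y\succ0$ and $\tau\in(0,1)$. Run (2.3) for $\lfloor\tau n\rfloor$ measurements, with

$$\gamma=\tfrac14,\qquad c^2=(8\tau)^{-1/2},\qquad B(H)=H^{-1/2}YH^{-1/2}.$$

Take all remaining measurements at the last iterate, and output that point. At the stopping time, the matrix in Proposition 1 is asymptotic to $\sqrt n\,Y$.

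By (2.5), the first stage costs $(1+o(1))\sqrt n\,[\frac12\operatorname{tr}Y+\tau\sigma^2\operatorname{tr}Y^{-1}]$. By Taylor's formula and the uniform integrability established in Proposition 1, each later measurement costs $(1+o(1))\sigma^2\operatorname{tr}Y^{-1}/(2\sqrt n)$. Uniformly over the class of losses, therefore,

$$\frac{\mathcal C_n}{\sqrt n}\to\frac12\operatorname{tr}Y+\frac{1+\tau}2\sigma^2\operatorname{tr}Y^{-1},\qquad \sqrt n\,\mathcal E_n\to\sigma^2\operatorname{tr}\Gamma Y^{-1}.$$

In the last expression, $\Gamma$ belongs to the loss being measured.

For (a), take $Y=\sigma I$ and let $\tau\to0$. For (b), take $Y$ optimal for a budget $K'\in(\sigma p,K)$, and take $\tau$ small enough to meet the budget $K$. Then let $\delta\to0$ and $K'\to K$.

If $W=H/2$, convexity and orthogonal invariance allow us to take $Y=yI$. The largest feasible value is $y=(K+\sqrt{K^2-\sigma^2p^2})/p$, which gives (3.8). □

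### C. Practical Considerations

The number of measurements is often not known in advance. Call an algorithm *horizon-free* if its rule for choosing $x_t$ does not depend on $n$. The recursion (2.3) has this property, but the stopped version in Corollary 2 does not.

*Proposition 3:* Under C1–C3, the recursion (2.3) with $\gamma=1/4$, $B(H)=H^{-1}$, and $c^2=\sigma/2$ satisfies

$$\mathcal C_n\sim\sqrt2\,\sigma p\sqrt n$$

uniformly over $\mathcal L$. Conversely, for every regular $L$ and every $\delta$, every horizon-free algorithm satisfies

$$\limsup_n\frac{\bar{\mathcal C}_n}{\sqrt n}\ge\sqrt2\,\sigma p\,\big(1-3p^{-1/3}\big). \tag{3.9}$$

*Proof:* The first assertion is (2.5) with $Y_n=\sigma\sqrt{2n}\,I$.

For (3.9), we may assume that $p>27$ and that the upper limit $K$ is finite. Use the prior and notation of Proposition 2. Put

$$N=\lfloor p^{2/3}\rfloor,\qquad q=1-p^{-1/3},\qquad t_j=\lfloor nq^{2(N-j)}\rfloor\quad(0\le j\le N),$$

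and $t_{-1}=0$. Block $j$ consists of the times $t_{j-1}<t\le t_j$. Its length satisfies $n_j\ge(1-q^2-o(1))t_j$. Let $V^{(j)}$ be the scatter matrix of the $z_t$ in this block about their own mean, and put

$$S_j=H^{1/2}\Big(\nu I+\sum_{i\le j}V^{(i)}\Big)H^{1/2},\qquad A_j=E\operatorname{tr}S_j.$$

The matrix $Q_j=H^{1/2}(V_{t_j}+\nu I)H^{1/2}$ equals $S_j$ plus a between-block scatter matrix of rank at most $j$. Choose orthonormal vectors $\xi_1,\ldots,\xi_{p-N}$ in the kernel of the latter matrix. Then

$$\operatorname{tr}Q_j^{-1}\ge\sum_l\frac1{\xi_l^TQ_j\xi_l}\ge\frac{(p-N)^2}{\operatorname{tr}S_j}.$$

Apply the split (3.6) within each block. Apply (3.4) to the mean of block $i$ at time $t_i$. Jensen's inequality and (3.5) give

$$\frac{2\bar{\mathcal C}_{t_j}}{1-3\eta}\ge A_j+\sigma^2(p-N)^2\sum_{i\le j}\frac{n_i}{A_i}-O(\log^2n).$$

The algorithm is horizon-free, so $\bar{\mathcal C}_{t_j}\le(K+o(1))\sqrt{t_j}$ for all $j$ simultaneously. Divide by $\sqrt{t_j}$ and sum over $j$. In the double sum, use

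$$n_i\sum_{j\ge i}t_j^{-1/2}\ge(1-o(1))\sqrt{t_i}\,(1+q)(1-q^{N-i+1}).$$

Next apply the arithmetic–geometric mean inequality to the two terms that contain $A_i$. Letting $n\to\infty$ and then $\eta\to0$ yields

$$K\ge\frac{\sigma(p-N)}{N+1}\sum_{l=1}^{N+1}\sqrt{(1+q)(1-q^l)}.$$

Since $\sqrt y\ge y$ on $[0,1]$, the right side is at least

$$\sqrt2\,\sigma(p-N)\,\frac{1+q}2\Big(1-\frac1{(N+1)(1-q)}\Big)\ge\sqrt2\,\sigma p\,\big(1-p^{-1/3}\big)^2\big(1-\tfrac12p^{-1/3}\big).$$

This proves (3.9). □

The limits (2.4) and (2.5) do not depend on the law of $u_k$. Independent signs, the sphere of radius $\sqrt p$, and the vectors $\sqrt p\,\mathbf e_i$ all give the same results. At equal operating cost, the SPSA, RDSA, and FDSA forms of (2.3) are therefore asymptotically equivalent. What matters is the second-moment matrix of the directions.

## IV. Numerical Illustration

The values in this section come from the asymptotic formulas and are not simulations. Let $W=I$ and $\gamma=1/6$. With isotropic directions, Proposition 1 gives

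$$\lim_n\frac{\mathcal C_n\mathcal E_n}{J}=\frac{\operatorname{tr}H\;\operatorname{tr}H^{-2}}{(\operatorname{tr}H^{-1/2})^2}. \tag{4.1}$$

For $p\ge2$, this ratio is unbounded over positive definite $H$.

For the classical recursion (1.2), compute the m.s.e. from the limit law, as in [4], and count only the part of the cost due to the perturbations. Suppose the bias coefficient is nonzero and $c$ minimizes the m.s.e. The squared bias is then half the variance. By (1.3), the resulting ratio is at least $3/2$ times (4.1).

Table I uses $p=15$, the dimension studied in [4], and $H=\operatorname{diag}(\lambda,1,\ldots,1)$.

**TABLE I. Cost times m.s.e., divided by the bound $J$**

| Algorithm | $\lambda=1$ | $\lambda=10$ | $\lambda=100$ |
|---|---|---|---|
| Classical recursion with m.s.e.-optimal $c$ (lower bound) | 1.50 | 2.46 | 12.04 |
| Recursion (2.3), $B=I$ | 1.00 | 1.64 | 8.03 |
| Recursion (2.3), $B\propto H^{-3/2}$ | 1.00 | 1.00 | 1.00 |

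## V. Conclusion

For regular losses, RDSA with occasional long steps and an estimated Hessian has a centered normal limit and convergent second moments. Under Gaussian noise, and with suitably shaped directions, it is locally minimax among all sequential algorithms of the same operating cost, constant included, at every admissible rate faster than $n^{-1/4}$. Stopping the recursion early gives the exact trade-off at cost of order $\sqrt n$, down to the minimax cost $\sigma p\sqrt n$.

The results are asymptotic in $n$ for fixed $p$, and they do not say how large $n$ must be. They also do not give the exact minimax m.s.e. when operating cost is ignored. For fixed $p$, the best horizon-free constant lies between $\sigma p\max\{1,\sqrt2(1-3p^{-1/3})\}$ and $\sqrt2\,\sigma p$. Its exact value is not determined here.
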